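# WHEN LARGE DEVIATIONS SAMPLING LAWS CONTROL PARETO SET MISCLASSIFICATION: A THRESHOLD AT FIVE OBJECTIVES FOR NORMAL OUTPUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study multi-objective simulation optimization on $r$ independently simulated systems, each with $d$ dependent objectives. Sampling laws for this problem maximize the large deviations rate $z$ of the probability that the sample means give the wrong Pareto set. The rate suggests that a budget of order $L/z$, where $L=\log(1/\delta)$, yields error probability $\delta$. For fixed $d$, nonadaptive sampling, and $\delta\le 1/r$, we determine the true worst-case budget up to constants. For normal output, and more generally log-concave output, the suggested budget suffices when $d\le4$. When $d\ge5$, $L$ must be replaced by $L+r^{(d-4)/(d-2)}L^{2/(d-2)}$, and on some normal instances every rate-optimal allocation needs polynomially more replications than another static allocation. For general light-tailed output, the suggested budget suffices only when $d=2$. We also give two remedies that work for every $d$: a modified estimator for normal output, and randomized sample sizes for general light-tailed output.

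## 1 INTRODUCTION

In multi-objective Ranking and Selection (R&S), a simulation budget is divided among finitely many systems, and the systems whose sample means are non-dominated are returned. A standard way to divide the budget, going back to Glynn and Juneja (2004), is to maximize the large deviations (LD) rate of the probability of error. Hunter and Feldman (2015) derive this rate for two dependent objectives, using the phantom Pareto systems of Hunter and McClosky (2016). Applegate et al. (2020) treat three or more objectives. The SCORE allocations of Feldman and Hunter (2018) and Applegate et al. (2020) approximate the rate-optimal allocation when there are many systems.

In these analyses the budget tends to infinity first, with the systems held fixed. Yet the allocations are intended for finite budgets and many systems. The rate is then informative only if the factor in front of the exponential is moderate. With $p$ Pareto systems and $d$ objectives, the union bound behind the general rate gives a factor exponential in $p$. To our knowledge, it has not been determined whether a large factor is real.

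Existing finite-budget work addresses other questions. For one objective, Shi, Peng, and Tuffin (2024) refine the rate by a Bahadur–Rao expansion. Wu and Zhou (2018) and Li and Wan (2026) show that *learning* the rate-optimal allocation can destroy exponential decay; in our setting the allocation is known exactly. For Pareto sets, Auer et al. (2016) and Kone, Kaufmann, and Richert (2024) give non-asymptotic bounds in terms of coordinatewise gaps, which do not reflect dependence between the objectives. Crepon, Garivier, and Koolen (2024) and Kone, Jourdan, and Kaufmann (2025) attain the optimal fixed-confidence constant for normal output, in the limit of vanishing error on a fixed instance.

We determine when the rate controls the error uniformly over instances. Let $t$ be the budget multiplied by the rate, let $\delta\le1/r$, and let $L=\log(1/\delta)$. Table 1 gives the order of the smallest $t$ that guarantees error probability at most $\delta$ under nonadaptive sampling.

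Table 1: Worst-case value of budget × rate needed for error $\delta$, up to constants that depend only on $d$ (Theorem 5).

| Output | $d=2$ | $d=3,4$ | $d\ge5$ |
|---|---|---|---|
| Normal or log-concave | $L$ | $L$ | $L+r^{\frac{d-4}{d-2}}L^{\frac{2}{d-2}}$ |
| Light-tailed with a density | $L$ | $L+r$ | $L+r$ |

For normal output with $d\le4$, the error is at most $r^2e^{-(1-o(1))t}$ as $t\to\infty$, uniformly over all means, covariances, and allocations (Theorem 2). For $d\ge5$, the loss can occur at the rate-optimal allocation itself, on instances where another allocation avoids it (Theorem 4). These instances have strong negative dependence between the objectives. With nonnegatively correlated normal objectives, the polynomial loss never occurs.

The threshold has a geometric cause. Consider a normal Pareto system that dominates a point by a small margin of $s$ standard errors. It contributes $s^2/2$ to the LD exponent. Its contribution to the true exponent is roughly the probability that its sample mean dominates the point. We show that the constraints separating the Pareto systems *from each other* force this probability to be at least of order $s^{d-2}$, for all but $d$ systems. For small $s$, we have $s^{d-2}\ge s^2$ exactly when $d\le4$.

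### 1.1 Problem Statement

There are $r\ge2$ systems with mean vectors $\mu_i\in\mathbb R^d$, $d\ge2$, and all objectives are minimized. We write $y\le y'$ or $y<y'$ when the inequality holds in every coordinate. The Pareto set is
$$\mathcal P:=\{i:\text{no }k\text{ has }\mu_k\le\mu_i\text{ and }\mu_k\ne\mu_i\},\qquad p:=|\mathcal P|.$$
System $i$ receives $n_i\ge1$ replications, fixed before sampling, and has sample mean $Y_i$. Let $n=\sum_in_i$ and $\alpha_i=n_i/n$. The misclassification event MC occurs when the Pareto set of $Y=(Y_1,\dots,Y_r)$ differs from $\mathcal P$.

Let $z(\boldsymbol\alpha)$ be the limit of $-n^{-1}\log P\{\mathrm{MC}\}$ as the budget grows with proportions $\boldsymbol\alpha$. An allocation is *rate-optimal* if it attains $z^*:=\sup z(\boldsymbol\alpha)$. We call
$$t:=n\,z(\boldsymbol\alpha)$$
the *nominal exponent*. Given $d$ and a class of output laws, let $\tau(r,\delta)$ be the infimum of the numbers $\tau$ such that $t\ge\tau$ implies $P\{\mathrm{MC}\}\le\delta$, for all instances in the class with at most $r$ systems and all sample sizes. Our question is how $\tau(r,\delta)$ grows.

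### 1.2 Assumptions

The following assumptions hold throughout. They allow dependence between the objectives of a system, and different laws for different systems.

**Assumption 1** All replications are independent, and those of system $i$ are copies of a random vector $X_i$.

**Assumption 2** $\mu_{i\ell}\ne\mu_{k\ell}$ for all $i\in\mathcal P$, $k\ne i$, and $\ell\le d$.

**Assumption 3** Each $X_i$ has a density, and its moment generating function is finite near the origin.

Assumption 3 is what we mean by light-tailed output. It holds for every log-concave density, including every nondegenerate normal density.

Let $I_i(x)=\sup_\theta\{\theta\cdot x-\log \mathrm Ee^{\theta\cdot X_i}\}$, $J_i=n_iI_i$, and $J(y)=\sum_iJ_i(y_i)$. Each $J_i$ is convex and nonnegative, and vanishes at $\mu_i$. We use the Chernoff bound for convex Borel sets $K$ (see Csiszár 1984),
$$P\{Y\in K\}\le\exp\big(-\inf\nolimits_KJ\big).\tag{1}$$
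It holds because $m=\mathrm E[Y\mid Y\in K]$ lies in $K$, and Jensen's inequality gives $J(m)\le-\log P\{Y\in K\}$.

The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change between occurrences. The norm $|\cdot|$ is Euclidean. The standard normal tail is $\bar\Phi$, and $2\bar\Phi(s)\le e^{-s^2/2}$ for $s\ge0$. Finally,
$$\gamma:=\max\{1,(d-2)/2\}.$$

## 2 FINITE-BUDGET BOUND DERIVATION

### 2.1 Misclassification Event Reformulation

Let $\mathcal E$ be the union of the sets
$$\mathcal E_{ik}:=\{y:y_k\le y_i\}\quad(i,k\in\mathcal P,\ i\ne k),\qquad \mathcal E_j:=\{y:y_i\not<y_j\text{ for all }i\in\mathcal P\}\quad(j\notin\mathcal P).$$
These describe misclassification by exclusion and by inclusion, respectively. For $i\in\mathcal P$ and $x\in\mathbb R^d$, define
$$f_i(x):=\inf\{J_i(y_i):y_i\not<x\},\qquad q_i(x):=P\{Y_i\not<x\},$$
and let $F=\sum_{i\in\mathcal P}f_i$ and $Q=\prod_{i\in\mathcal P}q_i$. Thus $f_i$ is the nominal cost, and $q_i$ the actual probability, of system $i$ failing to dominate $x$. We have $f_i(x)=0$ unless $\mu_i<x$. By (1),
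$$q_i(x)\le d\,e^{-f_i(x)}.\tag{2}$$

Lemma 1 collects the basic facts. The splitting of MC and the formula for the rate are known (Applegate et al. 2020; Crepon, Garivier, and Koolen 2024). The latter paper also uses the device of fixing the position $x$ of the non-Pareto system.

**Lemma 1** *Almost surely $\mathrm{MC}=\{Y\in\mathcal E\}$. Moreover, $z(\boldsymbol\alpha)=\inf_{y\in\mathcal E}\sum_i\alpha_iI_i(y_i)$, so that $t=\inf_{\mathcal E}J$, and*
$$J_i(y_i)+J_k(y_k)\ge t\quad\text{if } i\in\mathcal P,\ k\ne i,\ y_k\le y_i,\tag{3}$$
$$J_j(x)+F(x)\ge t\quad\text{if } j\notin\mathcal P,\ x\in\mathbb R^d,\tag{4}$$
$$P\{\mathrm{MC}\}\le p(p-1)e^{-t}+\sum_{j\notin\mathcal P}\mathrm E\,Q(Y_j).\tag{5}$$

*Proof.* First, $y\in\mathcal E$ whenever $y_k\le y_i$ for some $i\in\mathcal P$ and $k\ne i$. This is clear if $k\in\mathcal P$. Otherwise, either $y\in\mathcal E_k$, or $y_{i'}<y_k\le y_i$ for some $i'\in\mathcal P$, in which case $y\in\mathcal E_{ii'}$. It follows that every $y\notin\mathcal E$ has Pareto set $\mathcal P$.

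Conversely, ties have probability zero. Without ties, $\mathcal E_{ik}$ excludes $i$, and on $\mathcal E_j$ some system outside $\mathcal P$ is non-dominated.

The set $\mathcal E$ is a finite union of convex polyhedra with nonempty interiors. Since $X_i$ has a density, the effective domain of $I_i$ is the interior of the convex hull of its support, and $I_i$ is continuous there. The infima over $\mathcal E$ and over its interior therefore agree. Cramér's theorem (Dembo and Zeitouni 1998) gives the formula for $z$.

Placing all other systems at their means gives (3) and (4). For (5), apply (1) to each $\mathcal E_{ik}$, and condition on $Y_j$ in $\mathcal E_j$. ∎

The exponent $t$ is nondecreasing in each $n_i$. Thus rounding real sample sizes $n\alpha_i$ upward gives $t\ge nz(\boldsymbol\alpha)$. If $t=\infty$, then $P\{\mathrm{MC}\}=0$ by (1), so we take $t<\infty$.

The next lemma reduces the problem to bounding $Q$ where $F$ is large.

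**Lemma 2** *If $Q(x)\le\beta$ whenever $F(x)\ge t/2$, then $P\{\mathrm{MC}\}\le Cr^{d+1}e^{-t/4}+r\beta$.*

*Proof.* Let $g_{i\ell}(a)$ be the minimum of $t$ and $\inf\{J_i(y_i):y_{i\ell}\ge a\}$. It is nondecreasing in $a$. Put
$$g_\ell=\sum_{i\in\mathcal P}g_{i\ell},\qquad \tilde F(x)=\sum_{i\in\mathcal P}\min_\ell g_{i\ell}(x_\ell)=\sum_{i\in\mathcal P}\min\{t,f_i(x)\}.$$
Then $\tilde F\le F$, and $J_j+\tilde F\ge t$ by (4).

The level sets of $\lfloor g_\ell\rfloor$ cut the $\ell$th axis into at most $1+pt$ intervals. This cuts $\mathbb R^d$ into at most $(1+pt)^d$ boxes. For $x,x'$ in one box, monotonicity gives
$$|\tilde F(x)-\tilde F(x')|\le\sum_\ell\sum_i|g_{i\ell}(x_\ell)-g_{i\ell}(x'_\ell)|=\sum_\ell|g_\ell(x_\ell)-g_\ell(x'_\ell)|\le d.$$
Hence $J_j\ge t/2-d$ throughout any box that meets $\{F<t/2\}$. By (1),
$$P\{F(Y_j)<t/2\}\le(1+pt)^de^{d-t/2}\le Cr^de^{-t/4}.$$
Now use (5). ∎

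### 2.2 Geometry of the Pareto Systems

Hunter and Feldman (2015, Lemma 2) use the exclusion constraints to discard inclusion events in which two-objective Pareto systems are estimated out of order. No such order exists for $d\ge3$. Lemma 3 shows what the exclusion constraints still imply.

Fix $x\in\mathbb R^d$. Call $i\in\mathcal P$ *exceptional at $x$* if $\{J_i<t/2\}$ meets one of the $d$ axis-parallel lines through $x$.

When $\mu_i<x$ and an invertible matrix $A_i$ is given, set
$$M:=\operatorname{diag}(x-\mu_i)^{-1}A_i,\qquad s:=1/\max_\ell|m_\ell|,$$
where $m_1,\dots,m_d$ are the rows of $M$. Then
$$\mu_i+A_iu<x\iff m_\ell\cdot u<1\text{ for all }\ell,\tag{6}$$
and $s$ is the distance from the origin to the boundary of this set of $u$.

**Lemma 3** *At most $d$ systems are exceptional at $x$. Suppose that $i\in\mathcal P$ is not exceptional, that $\mu_i<x$, and that $J_i(\mu_i+A_iu)<t/2$ whenever $|u|<\rho$. Then there is a two-dimensional subspace $V$ such that*
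$$|Mu|\le(d/\rho)|u|\qquad\text{for all }u\in V.$$

*Proof.* Any two points on an axis-parallel line are comparable. By (3), each such line meets $\{J_i<t/2\}$ for at most one $i\in\mathcal P$.

For the second claim, it suffices to show that the $(d-1)$th largest singular value of $M$ is at most $d/\rho$. Suppose not. Let $H$ be the span of the first $d-1$ left singular vectors. Every $h\in H$ with $|h|\le d$ then equals $Mu$ for some $|u|<\rho$.

Let $v$ be a nonzero normal to $H$, and choose $\ell$ maximizing $|v_\ell|$. Set $h_k=1$ for $k\ne\ell$ and $h_\ell=-\sum_{k\ne\ell}v_k/v_\ell$. Then $h\in H$ and $|h|^2\le(d-1)+(d-1)^2\le d^2$. The corresponding point
$$\mu_i+A_iu=\mu_i+\operatorname{diag}(x-\mu_i)h$$
lies in $\{J_i<t/2\}$ and agrees with $x$ in every coordinate except possibly the $\ell$th. So $i$ is exceptional, a contradiction. ∎

Thus, apart from $d$ systems, the region (6) can be thin in at most $d-2$ directions.

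### 2.3 Bounds on $P\{\mathrm{MC}\}$

#### 2.3.1 General Light-Tailed Output

We begin with what union bounds give. The bi-objective statement is the finite-budget form of the phantom decomposition in Hunter and Feldman (2015).

**Theorem 1** *For every $d$, $P\{\mathrm{MC}\}\le r^2d^{\,p}e^{-t}$. For $d=2$, $P\{\mathrm{MC}\}\le r^2e^{-t}$.*

*Proof.* Each $\mathcal E_j$ is a union of $d^p$ convex sets, so (1) gives the first bound.

For $d=2$, label the Pareto systems $1,\dots,p$ by increasing first objective. Let $\mathcal U$ be the union of the half-spaces
$$\{y_{i+1,1}\le y_{i1}\},\qquad\{y_{i2}\le y_{i+1,2}\}\qquad(1\le i<p)$$
and the phantom sets
$$\{y_{j1}\le y_{i+1,1},\ y_{j2}\le y_{i2}\}\qquad(j\notin\mathcal P,\ 0\le i\le p).$$
In a phantom set, the first inequality is omitted if $i=p$ and the second if $i=0$. There are at most $r^2$ sets in all, and each is convex.

Outside the half-spaces, the Pareto systems form a staircase, and $y\in\mathcal E$ exactly when $y$ lies in a phantom set. So $\mathcal E\subset\mathcal U$, and $\mu\notin\mathcal U$ by Assumption 2.

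Given $y\in\mathcal U$, let $y'$ be the first point of $\mathcal U$ on the segment from $\mu$ to $y$. If $y'$ lies in one of the half-spaces, then two Pareto systems tie in one coordinate and are comparable. Otherwise $y'$ lies in a phantom set. In both cases $y'\in\mathcal E$, so convexity gives $J(y)\ge J(y')\ge t$. Apply (1). ∎

#### 2.3.2 Normal Output with Three or Four Objectives

For normal output, write $Y_i=\mu_i+A_iZ_i$ with $Z_i$ standard normal. Then $J_i(\mu_i+A_iu)=|u|^2/2$, and $f_i(x)=s^2/2$ when $\mu_i<x$. Since $2J_j(Y_j)\sim\chi^2_d$ and $\chi_2^2/2$ is a unit exponential,
$$\mathrm E\,e^{-(t-J_j(Y_j))_+}=P\{\chi^2_{d+2}\ge2t\}.\tag{7}$$
For $d\le4$, this is at most $(1+t+t^2/2)e^{-t}\le(1+t)^2e^{-t}$.

We also use the inequality of Slepian (1962): lowering the correlations of a centered normal vector, with variances fixed, makes its maximum stochastically larger.

**Theorem 2** *For normal output with arbitrary nonsingular covariance matrices,*
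$$P\{\mathrm{MC}\}\le\begin{cases}r^2(1+t)^2e^{-t}&\text{if }d=3,\\ 16\,r^2(1+t)^2e^{-t+21\sqrt t}&\text{if }d=4.\end{cases}$$

*Proof.* Fix $x$ and $i\in\mathcal P$, and write $f=f_i(x)$ and $q=q_i(x)$. The bounds on $q$ below are trivial if $f=0$, so suppose that $\mu_i<x$.

*Three objectives.* Let $N_1,N_2,N_3$ be the standardized coordinates of $Y_i$. Then $q\le P\{\max_\ell N_\ell\ge s\}$. Lower all three correlations by a common amount until the correlation matrix first becomes singular. By Slepian's inequality, the probability does not decrease. The new variables are projections of a standard normal vector in $\mathbb R^2$ onto unit vectors. Hence
$$q\le P\{\chi_2^2\ge s^2\}=e^{-f}.$$
So $Q\le e^{-F}$, and (4), (5), and (7) give the result.

*Four objectives.* Put $\kappa=21/\sqrt t$. The claim is trivial unless $\kappa<1$. We always have $q\le4\bar\Phi(s)\le2e^{-f}$. We show that if $i$ is not exceptional, then
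$$q\le e^{-(1-\kappa)f}.\tag{8}$$
If $s\ge1.6$, then $q\le4e^{-f}/(s\sqrt{2\pi})\le e^{-f}$.

Otherwise $f\le1.28$. Apply Lemma 3 with $\rho=\sqrt t$, and put $\epsilon=4/\sqrt t$. Split $Z_i=Z'+Z''$ with $Z'\in V^\perp$ and $Z''\in V$. These are independent two-dimensional standard normal vectors. By (6), $Y_i\not<x$ implies $|Z'|/s+\epsilon|Z''|\ge1$. With $w=\min\{1,2\epsilon|Z''|\}$, convexity of the exponential gives
$$q\le\mathrm E\,e^{-f(1-\epsilon|Z''|)_+^2}\le e^{-f}\,\mathrm Ee^{fw}\le e^{-f}\big(1+(e^f-1)\mathrm Ew\big).$$
Here $e^f-1\le2.03f$ and $\mathrm Ew\le\epsilon\sqrt{2\pi}$. The last factor is therefore at most $1+\kappa f$, which proves (8).

At most four systems are exceptional, so by (4),
$$Q(x)\le16e^{-(1-\kappa)F(x)}\le16e^{\kappa t}e^{-(t-J_j(x))_+}.$$
Conclude with (5) and (7). ∎

By Theorems 1 and 2, for normal output with $d\le4$, a budget of $(1+o(1))\log(r^2/\delta)/z(\boldsymbol\alpha)$ gives error at most $\delta$, once sample sizes are rounded up. The $o(1)$ term depends only on $r^2/\delta$. This applies to every static allocation, including a SCORE allocation evaluated at its true rate.

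#### 2.3.3 Log-Concave Output

We use Theorem 5.14 of Lovász and Vempala (2007), which implies that a log-concave density on $\mathbb R^d$ with mean zero and identity covariance is at least $2^{-8d}$ on the centered ball of radius $1/9$.

**Theorem 3** *If every $X_i$ has a log-concave density, then*
$$P\{\mathrm{MC}\}\le Cr^{d+1}\exp\big(-c\min\{t,\ t^\gamma/p^{\gamma-1}\}\big).$$

*Proof.* We may assume that $t\ge2$. Log-concavity is preserved by averaging independent copies. Take $A_i=\operatorname{Cov}(Y_i)^{1/2}/9$. Then $U=A_i^{-1}(Y_i-\mu_i)$ has mean zero and a density $\varphi$ that is at least $b:=9^{-d}2^{-8d}$ on the unit ball $B$.

*Step 1: the rate function near the mean.* Let $\omega=\int_Bv_1^2\,dv$ and $\rho=b\omega<1$. For $|u|\le\rho$, the function
$$\varphi_u(v)=\varphi(v)+\omega^{-1}(u\cdot v)\mathbf 1_B(v)$$
is a probability density with mean $u$. For every $\theta$, Jensen's inequality and $\log a\le a-1$ give
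$$\theta\cdot u-\log\mathrm Ee^{\theta\cdot U}\le\int\varphi_u\log\frac{\varphi_u}{\varphi}\le\int_B\frac{(\varphi_u-\varphi)^2}{\varphi}\le\frac{|u|^2}{b\omega}.$$
Therefore
$$J_i(\mu_i+A_iu)\le|u|^2/\rho<1\le t/2\qquad\text{for }|u|\le\rho.\tag{9}$$

*Step 2: one system.* Suppose that $i$ is not exceptional at $x$ and that $f=f_i(x)>0$. If $s\le\rho$, then (9), applied at a nearest boundary point of (6), gives $f\le s^2/\rho$. So in all cases
$$s\ge s':=\rho\min\{f,1\}^{1/2}.$$
By (9), Lemma 3 applies. Consider the points $u'+u''$ with
$$u'\in V^\perp,\quad|u'|<s'/2,\qquad u''\in V,\quad|u''|<\rho/(2d).$$
They lie in $B$ and satisfy (6). Their volume is at least $c(s')^{d-2}$. Hence
$$1-q_i(x)\ge c\min\{f,1\}^{(d-2)/2}\ge c\min\{f,1\}^\gamma.$$
Use this bound when $f\le2\log d$. For larger $f$, (2) gives $q_i(x)\le e^{-f/2}$. Together,
$$q_i(x)\le\exp(-c\min\{f,f^\gamma\}).$$

*Step 3: all systems.* Using (2) for the exceptional systems,
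$$Q(x)\le d^{\,d}\exp\Big(-c\sum_{i\in\mathcal P}\min\{f_i(x),f_i(x)^\gamma\}\Big).$$
Suppose that $F(x)\ge t/2$. If the terms with $f_i(x)\ge1$ contribute at least $t/4$ to $F(x)$, then the sum above is at least $t/4$. Otherwise the remaining terms contribute at least $t/4$, and by convexity the sum is at least $(t/4)^\gamma/p^{\gamma-1}$. Lemma 2 completes the proof. ∎

For $d\le4$ we have $\gamma=1$, so the exponent in Theorem 3 is proportional to $t$.

The same conclusion holds in every dimension for normal output with nonnegative correlations. Indeed, if $f_i(x)>0$, Slepian's inequality gives $1-q_i(x)\ge P\{Y_i<\mu_i\}\ge2^{-d}$. With (2), this yields $q_i\le e^{-cf_i}$, and Lemma 2 applies.

## 3 OPTIMAL ALLOCATION STRATEGY AT FINITE BUDGETS

### 3.1 Failure of the Rate-Optimal Allocation

We now show that the dependence on $p$ in the exponent of Theorem 3 is necessary, even for the allocation that the LD analysis recommends.

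**Theorem 4** *Let $d\ge5$, and let $p\ge2$ be even. There is an instance with $r=p+1$ normal systems, sharing one nonsingular covariance matrix, with the following properties. For $T\ge1$, use an allocation $\boldsymbol\alpha$ by setting $n_i=\lceil\alpha_iT/z^*\rceil$.*

*(i) If $T\le cp$, then every rate-optimal allocation has*
$$P\{\mathrm{MC}\}\ge(1-p^{-2})\exp\big(-CT^\gamma/p^{\gamma-1}\big).$$

*(ii) Another allocation, which does not depend on $T$, has $P\{\mathrm{MC}\}\le(p^2+d)e^{-T/2}$.*

*Proof.* *The instance.* Let $v_1,\dots,v_{d-1}$ be unit vectors forming a regular simplex in $\mathbb R^{d-2}$, so that $\sum_\ell v_\ell=0$. Put $\eta=1/(3p^3)$. Index the systems by $0,1,\dots,p$, with
$$\mu_0=(1,\dots,1),\qquad\mu_i=i\eta\,(1,\dots,1,-1)\quad(1\le i\le p).$$
Then $\mathcal P=\{1,\dots,p\}$, and Assumption 2 holds. The noise of each system is the image of a standard normal vector $u=(\xi,\zeta,\zeta')\in\mathbb R^{d-2}\times\mathbb R\times\mathbb R$ under the invertible map
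$$Au=\big(\sqrt p\,v_1\cdot\xi+\eta\zeta,\ \dots,\ \sqrt p\,v_{d-1}\cdot\xi+\eta\zeta,\ \eta\zeta'\big).$$
Writing $y_i=\mu_i+Au_i$, we have $I_i(y_i)=|u_i|^2/2$.

*Exclusion rates.* Let $i,k\in\mathcal P$. If $k<i$, the last coordinate shows that $y_k\le y_i$ requires $\zeta_i'-\zeta_k'\ge i-k$. If $k>i$, averaging the first $d-1$ coordinates shows that it requires $\zeta_i-\zeta_k\ge k-i$. Each condition is also sufficient when all other noise components are zero. So the rate of $\mathcal E_{ik}$ is
$$R_{ik}=\frac{(i-k)^2}{2}\cdot\frac{\alpha_i\alpha_k}{\alpha_i+\alpha_k}.\tag{10}$$

*Inclusion rate.* If $y_i\not<y_0$, then
$$|u_i-u_0|\ge s_0:=\frac{1-p\eta}{\sqrt{p+\eta^2}},\qquad\text{where } ps_0^2\ge1-3p\eta=1-p^{-2}.$$
The rate $R_0$ of $\mathcal E_0$ is thus at least
$$\tfrac12\min_{a\ge0}\{\alpha_0a^2+(1-\alpha_0)(s_0-a)_+^2\}=\tfrac12s_0^2\alpha_0(1-\alpha_0).$$
For an upper bound, take $\xi_0=-(1-\alpha_0)v_1/\sqrt p$ and $\xi_i=\alpha_0v_1/\sqrt p$ for $i\ge1$, with all other components zero. This configuration lies in $\mathcal E_0$. Hence
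$$(1-p^{-2})\frac{\alpha_0(1-\alpha_0)}{2p}\le R_0\le\frac{\alpha_0(1-\alpha_0)}{2p}.\tag{11}$$

*Rate-optimal allocations.* Testing $\alpha_0=1/2$ and $\alpha_i=1/(2p)$ in (10) and (11) gives
$$\frac{1-p^{-2}}{8p}\le z^*\le\frac1{8p}.\tag{12}$$
A maximizer exists, because $z$ is concave on the open simplex and tends to zero at its boundary. Let $\boldsymbol\alpha$ be any maximizer.

By (11) and (12), $\alpha_0(1-\alpha_0)\ge(1-p^{-2})/4$. So $1-\alpha_0\le\frac12+\frac1{2p}$. Since $R_{i,i+1}\le(\alpha_i+\alpha_{i+1})/8$, each of the pairs $\{1,2\},\{3,4\},\dots$ receives a proportion of at least $(1-p^{-2})/p$. Subtracting the other $p/2-1$ pairs from the total gives
$$\alpha_i\le\frac12+\frac1{2p}-\Big(\frac12-\frac1p\Big)(1-p^{-2})\le\frac2p\qquad(i\ge1).$$
With (12), this gives $n_i\le64T/3+1\le23T$ for $i\ge1$.

*Proof of (i).* Let bars denote sample averages. Let $G$ be the event that $\eta|\bar\zeta_i|\le1/2$ for all $0\le i\le p$. By Chebyshev's inequality, $P\{G\}\ge1-4\eta^2(p+1)\ge1-p^{-2}$. On $G$, the relation $Y_i\le Y_0$ implies
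$$\bar\xi_i\in\bar\xi_0+\frac2{\sqrt p}\,S,\qquad S:=\{w:v_\ell\cdot w\le1\text{ for all }\ell<d\}.\tag{13}$$
The set $S$ is a bounded simplex in $\mathbb R^{d-2}$, and the density of $\bar\xi_i$ is at most $(n_i/2\pi)^\gamma$. Given $\bar\xi_0$, the $p$ events (13) are therefore independent, each with probability at most $C(T/p)^\gamma$. They are also independent of $G$.

If $G$ occurs and none of the events (13) does, then system 0 is estimated as Pareto. So
$$P\{\mathrm{MC}\}\ge(1-p^{-2})\big(1-C(T/p)^\gamma\big)^p$$
whenever $C(T/p)^\gamma\le1/2$. Since $1-a\ge e^{-2a}$ on $[0,1/2]$, this proves (i).

*Proof of (ii).* Take $\alpha_0=\frac12$, $\alpha_1=\frac14+\frac1{4p}$, and $\alpha_i=\frac1{4p}$ for $i\ge2$. Every rate (10) is at least $1/(16p)$. The set $\mathcal E_0$ is contained in the union of the $d$ half-spaces $\{y_{1\ell}\ge y_{0\ell}\}$. Each has rate at least
$$\frac{s_0^2}2\cdot\frac{\alpha_0\alpha_1}{\alpha_0+\alpha_1}\ge\frac1{16p}.$$
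Since $T/z^*\ge8pT$, (1) gives the result. ∎

For example, take $T=6\log p$ and let $p\to\infty$. The error of every rate-optimal allocation tends to one, while the error of the allocation in (ii) tends to zero. The first conclusion persists for all $1\le T=o(p^{(d-4)/(d-2)})$.

### 3.2 The Worst-Case Budget

One more example is needed for general output.

**Lemma 4** *For every $d\ge3$ and $p\ge2$, there is an instance with $p+1$ systems that satisfies Assumptions 1–3, and there are sample sizes, such that $t\ge p/160$ and $P\{\mathrm{MC}\}>1/2$.*

*Proof.* Let $\mu_0=(1,\dots,1)$ and $\mu_i=\frac i{2p}(1,1,-1,\dots,-1)$ for $1\le i\le p$. Set
$$X_0=\mu_0+\epsilon Z_0,\qquad X_i=\mu_i+(\xi_i,-\xi_i,0,\dots,0)+\epsilon Z_i.$$
Here $0<\epsilon\le1$, the $Z_i$ are standard normal, the $\xi_i$ are uniform on $\{-2,2\}$, and all are independent. Take every $n_i=1$. As $\epsilon\to0$, with probability tending to one, each $Y_i$ with $i\ge1$ exceeds $Y_0$ in one of its first two coordinates. Thus $P\{\mathrm{MC}\}\to1$.

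The variables $X_{i1}+X_{i2}$ and $X_{i3}$ are normal with variances at most $2\epsilon^2$. Their means order the Pareto systems in opposite ways. So $\inf_{\mathcal E_{ik}}J\to\infty$ as $\epsilon\to0$.

Next consider $\inf_{\mathcal E_0}J=\inf_x\{J_0(x)+F(x)\}$. If some $x_\ell<3/4$, then $J_0(x)\ge1/(32\epsilon^2)$. Otherwise $x_\ell-\mu_{i\ell}\ge1/4$ for all $i\ge1$ and all $\ell$. Each coordinate of $X_i-\mu_i$ has log moment generating function at most $5\theta^2/2$, so $f_i(x)\ge(1/4)^2/10=1/160$. Hence $t\ge p/160$ for small $\epsilon$. ∎

Theorem 5 combines the upper and lower bounds. We write $a\asymp b$ for $cb\le a\le Cb$.

**Theorem 5** *Let $r\ge4$, $0<\delta\le1/r$, and $L=\log(1/\delta)$.*

*(i) For the class of normal laws, and also for the class of log-concave laws,*
$$\tau(r,\delta)\asymp\begin{cases}L&\text{if }2\le d\le4,\\ L+r^{(d-4)/(d-2)}L^{2/(d-2)}&\text{if }d\ge5.\end{cases}$$

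*(ii) For the class of all laws satisfying Assumption 3, $\tau(r,\delta)\asymp L$ if $d=2$, and $\tau(r,\delta)\asymp L+r$ if $d\ge3$.*

*Proof.* Since $1\le\log r\le L$, the upper bounds follow from Theorems 1 and 3.

For the lower bounds, first take two normal systems with identity covariance, one replication each, and means $0$ and $(\Delta,\dots,\Delta)$. Then $t=\Delta^2/4$ and
$$P\{\mathrm{MC}\}\ge\bar\Phi(\sqrt{2t})\ge\tfrac13e^{-Ct}.$$
Since $L\ge\log4$, this shows that $\tau\ge cL$ in every case. Lemma 4 with $p=r-1$ completes (ii).

For (i) with $d\ge5$, let $p$ be the largest even integer below $r$, so that $p\ge r/2$. Put $T=c_0p^{1-1/\gamma}L^{1/\gamma}$, with $c_0\le1$ small and depending only on $d$. If $T<1$ or $L>p$, then $T\le L$, and the bound $\tau\ge cL$ suffices. Otherwise Theorem 4(i) gives sample sizes with $t\ge T$ and $P\{\mathrm{MC}\}\ge\frac34e^{-L/2}>\delta$. Hence $\tau\ge T$. ∎

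### 3.3 Two Remedies

#### 3.3.1 A Padded Estimator

For normal output, one can keep the allocation and change the estimator. Let $S_k$ be the sample covariance matrix of system $k$. Discard system $i$ if, for some $k\ne i$, there is a vector $e$ with
$$Y_k+e\le Y_i\qquad\text{and}\qquad n_k\,e^\top S_k^{-1}e\le4d.$$
Let $\widetilde{\mathcal P}$ be the set of remaining systems. Each comparison is a convex quadratic program in $d$ variables and uses only the data.

Margins are familiar from confidence-based elimination (e.g., Auer et al. 2016), where they make discarding harder. Here the margin makes discarding easier, and it depends on neither $r$ nor $\delta$.

We use three standard facts (Ledoux 2001; Davidson and Szarek 2001, Theorem II.13). Let $Z$ be a standard normal vector.

- If $P\{Z\in K\}\ge1/2$, then $P\{\operatorname{dist}(Z,K)>s\}\le\bar\Phi(s)$.
- A $\lambda$-Lipschitz function of $Z$ exceeds its mean by $a\ge0$ with probability at most $e^{-a^2/(2\lambda^2)}$.
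- For an $m\times d$ standard normal matrix with $m\ge d$, the largest singular value has mean at most $\sqrt m+\sqrt d$. The smallest is below $\sqrt m-\sqrt d-a$ with probability at most $e^{-a^2/2}$.

**Theorem 6** *Suppose that the output is normal and that $\nu:=\min_in_i-1\ge16d$. Then, for every $d\ge2$,*
$$P\{\widetilde{\mathcal P}\ne\mathcal P\}\le r^2\exp\left(-\frac{(\sqrt t-2\sqrt d)_+^2}{1+4d/\nu}\right).$$

*Proof.* Write $Y_k=\mu_k+A_kZ_k$ and $S_k/n_k=A_kG_k^\top G_kA_k^\top/(n_k-1)$. Here $G_k$ is an $(n_k-1)\times d$ standard normal matrix independent of $Z_k$. Let $\lambda_k^-$ and $\lambda_k^+$ be the extreme singular values of $G_k/\sqrt{n_k-1}$. The permitted values of $A_k^{-1}e$ form an ellipsoid lying between the centered balls of radii $2\sqrt d\,\lambda_k^-$ and $2\sqrt d\,\lambda_k^+$. Since $\nu\ge16d$,
$$P\{\lambda_k^-<1/2\}\le e^{-d/2}\le1/d,\qquad\mathrm E\lambda_k^+\le5/4.$$

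*Inclusion.* Let $i\in\mathcal P$ and $\mu_i<x$. System $i$ discards a system located at $x$ if $Y_i<x$. It also does so if $\lambda_i^-\ge1/2$ and $|Z_i|\le s+\sqrt d$, because the padding can then move $Z_i$ into the ball of radius $s$.

The median of $\chi_d^2$ is at most $d$, so $P\{|Z_i|>s+\sqrt d\}\le\bar\Phi(s)$. By independence of $Z_i$ and $G_i$, system $i$ fails to discard $x$ with probability at most
$$\bar\Phi(s)+\tfrac1d\cdot d\,\bar\Phi(s)\le e^{-f_i(x)}.$$
The bound $e^{-f_i(x)}$ is trivial when $\mu_i\not<x$. By (4) and (7), a non-Pareto system survives with probability at most
$$P\{\chi^2_{d+2}\ge2t\}\le\exp\big(-\tfrac12(\sqrt{2t}-\sqrt{d+2})_+^2\big)\le\exp\big(-(\sqrt t-2\sqrt d)_+^2\big).$$

*Exclusion.* Let $i\in\mathcal P$ and $k\ne i$. By (3), the closed convex set
$$\{(u_i,u_k):\mu_k+A_ku_k\le\mu_i+A_iu_i\}$$
is at distance at least $\sqrt{2t}$ from the origin. It therefore lies in a half-space $\{w\cdot u\ge\sqrt{2t}\}$ with $|w|=1$. If $k$ discards $i$, then
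$$w\cdot(Z_i,Z_k)+2\sqrt d\,\lambda_k^+\ge\sqrt{2t}.$$
The left side is a $\sqrt{1+4d/\nu}$-Lipschitz function of $(Z_i,Z_k,G_k)$, with mean at most $2.5\sqrt d\le2\sqrt{2d}$. So this event has probability at most the exponential in the statement.

There are $(r-p)+p(r-1)\le r^2$ events in total. ∎

For fixed $d$, Theorem 6 recovers the full nominal exponent as $t$ and $\nu$ grow, uniformly over normal instances.

#### 3.3.2 Randomized Sample Sizes

Without normality, one can keep the estimator and perturb the allocation. Draw independent multipliers $W_i\in\{1,\dots,r\}$ with $P\{W_i\ge k\}=1/k$ for $k\le r$, and give system $i$ a total of $W_in_i$ replications. Multipliers of this kind appear in precision sampling (Andoni, Krauthgamer, and Onak 2011). The expected budget is at most $n(1+\log r)$.

**Theorem 7** *Let $t$ be the nominal exponent of $(n_1,\dots,n_r)$. Under Assumptions 1–3 alone, the Pareto set of the sample means with sample sizes $W_in_i$ satisfies $P\{\mathrm{MC}\}\le Cr^{d+1}e^{-ct}$. The probability includes the randomness of the multipliers.*

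*Proof.* Keep the original $J_i$ and $f_i$, and define $q_i$ from the new sample means. These means are independent, and (1) still holds because $W_i\ge1$. Hence (5) and Lemma 2 remain valid. Conditioning on $W_i$ in (2) gives
$$q_i\le\mathrm E\min\{1,de^{-W_if_i}\}.$$

Let $a=2\log d$. If $f_i\ge a$, then $q_i\le e^{-f_i/2}$. If $a/r\le f_i<a$, then $W_i\ge\lceil a/f_i\rceil$ with probability at least $f_i/(2a)$. On that event $de^{-W_if_i}\le1/2$, so $q_i\le1-f_i/(4a)$. The remaining $f_i$ sum to at most $a$. Thus $Q\le\exp(-(F-a)/(4a))$, and Lemma 2 gives the result. ∎

## 4 CONCLUDING REMARKS

For nonadaptive sampling of independent systems, we have determined the worst-case budget needed to turn an LD rate into an error guarantee, up to constants depending on $d$ and for $\delta\le1/r$. The bi-objective sampling law gives such a guarantee, at the predicted order of budget, for all light-tailed output with a density. For normal and log-concave output this extends to four objectives and no further. Beyond four, maximizing the rate can select a polynomially inefficient allocation.

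Three limitations remain. Our lower bounds are worst-case statements, and the covariance matrix in Theorem 4 has a condition number that grows polynomially in $p$. Our upper bounds do not say that the rate-optimal allocation minimizes the finite-budget error, even when $d\le4$. Finally, we do not treat common random numbers or the cost of learning the allocation from data.
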